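# Tight Memory Bounds for Subspace Tracking from Missing Data and Matrix Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much memory is needed to learn an $r$-dimensional, $\mu$-incoherent subspace of $\mathbb R^n$ from a stream of $d$ vectors with arbitrarily placed missing entries. The NORST-miss algorithm of Narayanamurthy, Daneshpajooh and Vaswani uses memory nearly linear in $n$, but lets only a fraction $c/(\mu r)$ of each vector be missing. We determine the cost of going further. Suppose that a fraction $\tau/(\mu r)$ may be missing and that the observations determine the subspace. For fixed $r$, $\mu>1$ and non-integer $\tau$, and for $d\ge n$, the memory needed is, up to logarithmic factors,
$$n\cdot\min(d,\,n^{k}),\qquad k=\min(\lfloor\tau\rfloor,\ r-1).$$
The upper bound uses one pass and is exact. The lower bound holds at constant accuracy and for any constant number of passes. The running time also has a sharp threshold: it is polynomial for $\tau<1$, and for $r\ge2$ it is not polynomial for any $\tau>1$ unless $\mathrm{NP}=\mathrm{RP}$. Superlinear memory bounds persist in the random coefficient model of NORST-miss when either its independence assumption or its row bound is removed.

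## I. Introduction

In subspace tracking with missing data (ST-miss), vectors from an unknown low-dimensional subspace arrive one at a time, each with some entries hidden. Stacking the vectors gives an instance of matrix completion (MC). A main reason to track, instead of completing the whole matrix at the end, is memory: the subspace takes $nr$ numbers to describe, while the data take $nd$.

Narayanamurthy, Daneshpajooh and Vaswani [1] showed that memory $O(nr\log n\log(1/\epsilon))$ suffices for accuracy $\epsilon$, with no random model for the missing entries. Their theorem needs an incoherent subspace, random coefficients, and three conditions on the missing entries:

- **(C)** at most a fraction $0.01/(\mu r)$ of each column is missing;
- **(R)** a small constant fraction, at most, of each row is missing in every short time window;
- **(I)** the missing sets are independent of the coefficients.

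They identify (C) as the limiting condition and ask whether it can be relaxed. They also ask for a fully streaming algorithm that needs no Bernoulli model. We study the two questions together. When can an algorithm with little memory recover everything that a batch algorithm can?

**Brief review of related work.** The low-memory methods of [3], [4] assume random sampling. The follow-up [2] to [1] removes the piecewise constant model of subspace change but retains row and column bounds. Deterministic or heterogeneous patterns are treated in [5]–[7], with all data in memory. Worst-case MC is computationally hard [10]–[12]. We know of no earlier work that determines how memory or time depends on the missing fraction per column.

**Contributions.** Let $\tau/(\mu r)$ be the fraction of each column that may be missing.

1. We prove that $\tau>k$ forces memory $\Omega(n\min(d,n^k)/p)$ for $p$ passes, for each integer $1\le k\le r-1$. For streams of length $n\le d\le n^k$ and constant $p$, this is a constant fraction of the whole matrix.
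2. We match this bound, up to logarithms, with a one-pass algorithm.
3. We show that $\tau=1$ is also the threshold for polynomial time at fixed rank.
4. We carry the lower bounds into the coefficient model of [1]. Removing (I) leaves the bound $n^{k+1}$. Removing (R) instead leaves a one-pass bound of $n^2$ for $\tau>2$.

**Organization.** Sec. II gives the algorithm and the main results. Sec. III compares them with prior work. Sec. IV treats random coefficients, and Sec. V concludes. The proofs are in the appendices.

### A. Notation

A prime denotes transpose, $\|\cdot\|$ is the Euclidean or spectral norm, and $[n]=\{1,\dots,n\}$. Row $i$ of a matrix $Q$ is $Q^{(i)}$, and $Q^S$ consists of the rows in $S$. The restriction of a vector $y$ to $S$ is $y_S$.

A basis matrix has orthonormal columns. An $n\times r$ basis matrix $P$ is *$\mu$-incoherent* if $\|P^{(i)}\|^2\le\mu r/n$ for all $i$. For two such matrices, $\operatorname{dist}(\hat P,P)=\|\hat P\hat P'-PP'\|$ is the sine of the largest principal angle.

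### B. Problem Statement

Let $\ell_t=Pa_t$ for $t=1,\dots,d$. The $t$-th *frame* consists of a set $\Omega_t\subseteq[n]$ and the vector $y_t$ that equals $\ell_t$ on $\Omega_t$ and zero elsewhere. Its missing set is $T_t=[n]\setminus\Omega_t$. The goal is to estimate $\operatorname{span}(P)$. There is no noise and no subspace change, which only strengthens the lower bounds.

A *$p$-pass algorithm* reads the frames in order $p$ times. It may be randomized, and the stream does not depend on its coins. Its *memory* is the size of the state it carries from one frame to the next. We do not count temporary workspace, including that of the final output step. A mini-batch method such as NORST-miss is a one-pass algorithm whose state includes its buffer.

Lower bounds are stated in bits. Upper bounds are stated in words, where a word holds one index or one observed entry.

### C. Identifiability assumptions

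A subspace *fits* frame $t$ if it contains a vector that agrees with $y_t$ on $\Omega_t$.

**Definition 1.1.** A stream is *identifiable* if $\operatorname{span}(P)$ is the only $r$-dimensional subspace that fits all its frames. The class $\mathcal C(n,d,r,\mu,\tau)$ consists of the identifiable streams for which $P$ is $\mu$-incoherent and
$$\max_t\frac{|T_t|}{n}\le\frac{\tau}{\mu r}.$$
An algorithm *solves* the class to accuracy $\epsilon$ if, on every stream in it, $\operatorname{dist}(\hat P,P)\le\epsilon$ with probability at least $0.9$.

An algorithm that stores everything solves this class exactly. Our lower bounds therefore reflect a lack of memory or time, not a lack of data.

## II. The algorithm and the guarantees

### A. The fragment algorithm

If $\tau<k+1$, a small random set of rows usually still has rank at least $r-k$ after its missing rows are deleted. At most $k$ further rows then span all the observed rows of the frame. Any disagreement between the frame and a candidate subspace is therefore visible on the random set plus $k+1$ rows. The algorithm stores these short fragments.

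We may assume $\tau\ge1/2$. For a failure probability $\delta$, set
$$k=\lfloor\tau\rfloor,\quad \gamma=\frac{k+1-\tau}{2(k+1)},\quad m=\Big\lceil\frac{6\mu r\log(10r)}{\gamma^2}\Big\rceil,\quad h=\frac{(1+\gamma)\tau m}{\mu r},\quad \kappa=\Big\lceil4\log\frac{2d}{\delta}\Big\rceil.$$

**Algorithm 1.**

1. Draw lists $R_1,\dots,R_\kappa$, each of $m$ independent uniform indices in $[n]$. Call frame $t$ *light for $R_l$* if at most $h$ entries of $R_l$, counted with multiplicity, lie in $T_t$.
2. When frame $t$ arrives, consider each $l$ for which it is light and each $K\subseteq\Omega_t$ with $|K|\le k+1$. Put $S=(R_l\cap\Omega_t)\cup K$. Append $(y_t)_S$ to a table labeled $(l,S)$, unless it is in the span of the vectors already there.
3. Output an $r$-dimensional subspace that passes more than $\kappa/2$ of the following tests.

The span of an $n\times r$ matrix $Q$ passes *test $l$* if both of these hold:

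- (T1) whenever at most $h$ entries are deleted from $R_l$, the rows of $Q$ indexed by the rest have rank at least $r-k$;
- (T2) for every $S$, all vectors in table $(l,S)$ lie in the column span of $Q^S$.

These conditions are semialgebraic, so step 3 is a finite computation.

### B. Main Result: memory

**Theorem 2.1 (lower bound).** Let $1\le k\le r-1$ be an integer, $\tau>k$ and $\mu>1$. Put
$$\eta=\tfrac12\min(1,\ \tau-k,\ \mu-1),\qquad \epsilon_0=\frac1{30}\sqrt{\frac{\eta}{k+1}},\qquad \bar n=\frac{\eta n}{29(k+1)\mu r},$$
and let $d\ge n\ge2000\mu r^2/\eta$. If a $p$-pass algorithm with $s$ bits of memory solves $\mathcal C(n,d,r,\mu,\tau)$ to accuracy $\epsilon_0$, then
$$ps\ \ge\ c\,\bar n\,\min(\bar n^{k},\,2^{-k}d)$$
for an absolute constant $c>0$. This holds even for streams whose observed entries lie in $\{0,\pm1,\pm2\}$ and which have exactly one completion of rank at most $r$.

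**Theorem 2.2 (upper bound).** Consider any stream in $\mathcal C(n,d,r,\mu,\tau)$.

1. Algorithm 1 outputs $\operatorname{span}(P)$ exactly with probability at least $1-\delta$. Its memory is at most
$$(2\mu r)^{C_\tau\log(2r)}\;n^{\lfloor\tau\rfloor+1}\log(2d/\delta)$$
words, where $C_\tau$ depends only on $\tau$.
2. For every $\tau$ and $\mu$, a deterministic one-pass algorithm recovers $\operatorname{span}(P)$ exactly with $O_r(n^r)$ words.

**Corollary 2.3 (the memory exponent).** Fix $r$, $\mu>1$, a non-integer $\tau>0$, the number of passes, and a small enough accuracy. Let $n\le d\le n^{O(1)}$, and let the observed entries be integers of $O(\log n)$ bits. With $k=\min(\lfloor\tau\rfloor,r-1)$, the least memory that solves $\mathcal C(n,d,r,\mu,\tau)$ is
$$\Omega\big(n\min(d,n^k)\big)\quad\text{and}\quad O\big(n\min(d,n^k)\log^2n\big)\quad\text{bits}.$$

For example, take $r=10$, $\mu=1.5$ and a long stream. Up to logarithms and constants, the memory is $n$ when 6% of each column may be missing, $n^2$ at 7%, and $n^5$ at 30%. Theorem 2.1 also allows $r$ to grow. With $\mu>1$ and the missing fraction fixed, and $r\le n^{1/3}$, sufficiently long streams need memory $n^{\Omega(r)}$.

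The mechanism is as follows. Hiding about $n/(\mu r)$ rows can hide one coordinate of $a_t$. Eliminating $k$ hidden coordinates leaves an equation of degree $k+1$ that links $k+1$ rows of the subspace. There are about $n^{k+1}$ such equations, and an algorithm cannot tell in advance which one will matter.

### C. Main Result: running time

**Theorem 2.4.** Fix $r$, $\mu$ and $\tau$, and let the observed entries be integers.

1. If $\tau<1$, Algorithm 1 can be implemented to solve $\mathcal C(n,d,r,\mu,\tau)$ to any accuracy $\epsilon$ in time polynomial in the input size and $\log(1/\epsilon)$.
2. Let $\tau>1$, $r\ge2$ and $\mu>1$, and take $\epsilon_0$ from Theorem 2.1 with $k=1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm solves these classes to accuracy $\epsilon_0$, whatever its memory.

So at fixed rank, the constant $0.01$ in (C) can be raised to any number below $1$ while keeping one pass, nearly linear memory and polynomial time. This needs only incoherence and identifiability. Under those assumptions, both resource bounds fail at every number above $1$. The degree of the polynomial in part 1 depends on $r$, $\mu$ and $\tau$, so the result is not a practical replacement for NORST-miss.

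## III. Detailed discussion of prior art

**Streaming PCA and ST-miss.** Memory lower bounds are known for low-rank approximation [8] and for PCA of adversarial streams [9]. They concern fully observed data that are not exactly of low rank. They cannot exceed $n^2$ words, because the Gram matrix summarizes such a stream. In Theorem 2.1 the data have exactly constant rank, so $O(n)$ words would suffice with nothing missing. The missing entries alone raise the memory to an arbitrarily large power of $n$.

**MC with deterministic patterns.** Pimentel-Alarcón, Boston and Nowak [5] give conditions on a pattern for finite and unique completability of generic matrices. Liu et al. [6] give batch recovery conditions. They note that a missing fraction below $1/(\mu r)$ keeps the observed rows at full rank, which is the case $k=0$ of the rank bound behind Lemma B.1. Theorem 2.2 covers every identifiable stream, whatever the reason for its identifiability.

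**Hardness of MC.** Peeters [10] proved NP-hardness at rank three. Hardt et al. [11] proved conditional hardness for incoherent matrices with 90% of the entries observed, and Chawin and Haviv [12] obtained such results from $\mathrm P\ne\mathrm{NP}$. The last two works allow the output to have larger rank, which we do not. What Theorem 2.4 adds is the exact location of the threshold, with an algorithm below it.

**Constraint satisfaction and proof ideas.** The closest memory bounds are for constraints over finite domains. Vu [13] proved an $\Omega(n^k)$ bound for streaming $k$-SAT. Sharma and Velusamy [14] characterized one-pass satisfiability by the largest size of a non-redundant instance. Our unknowns are real, each frame involves $\Theta(n)$ rows, and the effective arity $\lfloor\tau\rfloor+1$ comes from incoherence.

We borrow several ideas. Keeping only linearly independent polynomial constraints is a technique from kernelization [15]. Solving a dense problem through a logarithmic sample follows [16]. Planting a common element and symmetrizing follows Raz and Wigderson [17]. Encoding addition by incidences goes back to von Staudt. Theorem 4.2 adapts the standard quadratic bound for streaming 3-coloring; see [14].

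## IV. ST-miss with random coefficients

The coefficients in [1] satisfy *statistical right incoherence*. This means that the $a_t$ are independent and centered, have a common diagonal covariance $\Lambda$, and obey $(a_t)_i^2\le\mu\lambda^+$, where $\lambda^+=\|\Lambda\|$. Let $f$ be the condition number of $\Lambda$. Condition (R) says that each row is missing in at most $b\alpha$ of any $\alpha$ consecutive frames, with $b=c/f^2$ and $\alpha=Cf^2r\log n$.

If both (R) and (I) are kept, constant accuracy is easy for small $b$. Write $y_t=(I-D_t)\ell_t$, with $D_t$ the diagonal indicator of $T_t$. The window average of $D_t$ has norm at most $b$, so the window average of $\mathbb E[y_ty_t']$ is within $3b\lambda^+$ of $P\Lambda P'$. Ordinary streaming PCA [18] then reaches error $O(bf)$ on long streams with memory linear in $n$. Removing either condition changes this.

**Theorem 4.1 (row bound kept, independence removed).** Fix $r,k,\tau$ as in Theorem 2.1, $b\in(0,1)$ and $\mu\ge6r/b$. For large $n$ and any $\alpha\ge6b^{-1}r\log n$, there is a family of random streams of length $O(n^k\log n)$ with these properties.

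1. $P$ is $\mu$-incoherent, $|T_t|\le\tau n/(\mu r)$, and the $a_t$ satisfy statistical right incoherence with $f\le5/4$.
2. With probability at least $0.98$, the stream is identifiable and satisfies (R) with parameters $b,\alpha$.
3. A $p$-pass algorithm that reaches accuracy $\epsilon_0$ with probability $0.9$ on every member needs $\Omega(n^{k+1}/p)$ bits.

In the next theorem the subspace is identified by second moments rather than by Definition 1.1.

**Theorem 4.2 (independence kept, row bound removed).** Fix $r\ge2$, $\mu\ge2$ and $\tau>2$. For large $n$ there is a family of instances, each a $\mu$-incoherent $P$ with a fixed list of missing sets of size at most $\tau n/(\mu r)$. The $a_t$ are i.i.d., have one known law, and satisfy statistical right incoherence with $\Lambda=I$. Each missing set is used for $D$ consecutive frames. The following hold.

1. $PP'$ is the only positive semidefinite matrix of rank at most $r$ that matches the covariances of all jointly observed pairs of rows.
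2. For every $D\ge1$, a one-pass algorithm that reaches accuracy $0.4$ with probability $0.9$ on every instance needs $\Omega(n^2)$ bits.

By part 1 and compactness, fitting a rank-$r$ projector to the $O(n^2)$ pairwise running averages has error tending to zero as $D\to\infty$. With $o(n^2)$ bits, no value of $D$ is enough.

## V. Conclusions and Open Questions

For identifiable streams, the product of $\mu r$ and the missing fraction per column governs the cost of ST-miss. Its integer part sets the memory exponent, and the value $1$ separates polynomial time from hardness.

Three questions remain. At integer $\tau$ with $1\le\tau\le r-1$, our bounds differ by a factor of up to $n$. We do not know whether the quasi-polynomial dependence on $r$ in Theorem 2.2 is necessary. Finally, our upper bounds assume a fixed subspace and no noise, and it would be useful to remove both restrictions.

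## Appendix A. Proof of Theorem 2.1

### 1) Encoding equations as frames

A *system* has real variables, each with a type in $\{0,\dots,k\}$, and two kinds of constraints.

- A *linear equation* is $x=0$, $x=1$, or $x_1+x_2=x_3$ among variables of one type.
- A *product constraint* names variables $x_0,\dots,x_{k-1}$ of types $0,\dots,k-1$ and a set $W$ of variables of type $k$. It says that $x_0\cdots x_{k-1}w=0$ for all $w\in W$.

The *size* $\sigma$ of a system is the number of variables plus the number of linear equations. Let $N=\lceil n/(\mu r)\rceil$.

**Lemma A.1.** Let $n,k,\eta$ be as in Theorem 2.1, and let $\sigma\le\eta n/(4\mu r)$. The system can be encoded by one frame per product constraint and at most $r+7\sigma$ further frames that do not depend on the product constraints. Observed entries lie in $\{0,\pm1,\pm2\}$, and $|T_t|\le\tau n/(\mu r)$.

Suppose that the system has exactly one real solution, and that its values lie in $[0,1]$. Then:

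1. the stream is identifiable, has a unique completion of rank at most $r$, and has a $\mu$-incoherent subspace;
2. if $M$ specified variables of type $k$ share a value $\chi\in\{0,1\}$, then $\chi$ can be read from any $\hat P$ with $\operatorname{dist}(\hat P,P)<\frac15\sqrt{M/N}$.

*Proof.* Replace each equation $x_1+x_2=x_3$ by
$$o=0,\qquad x_1+x_2=2z,\qquad x_3+o=2z,$$
with new variables $o,z$ of the same type. Call the last two *midpoint equations*. This preserves uniqueness and the range $[0,1]$.

**Rows.** Let $e_0,\dots,e_{r-1}$ be the standard basis of $\mathbb R^r$. For a type $g$, put $g^+=g+1 \bmod (k+1)$. Define an $n\times r$ matrix $G$ with the following rows:

- for each $j$, an *anchor block* $B_j$ of $N$ rows equal to $2e_j'$;
- for each variable $x$ of type $g$, the row $xe_g'-e_{g^+}'$;
- for each midpoint equation of type $g$, a *link row* $ue_g'+ve_{g^+}'$, with its own unknowns $u,v$;
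- zero rows elsewhere.

Call the variable rows and link rows *free*. There are at most $4\sigma\le\eta n/(\mu r)\le N/2$ of them. Since $r\le\eta n/(\mu r)$,
$$kN+4\sigma\le\frac{(k+2\eta)n}{\mu r}\le\frac{\tau n}{\mu r},\qquad rN+4\sigma\le\frac{(r+2\eta)n}{\mu r}\le n.$$
So the rows fit, and a frame may hide $k$ anchor blocks together with all free rows.

**Set-up frames.** The first $r$ frames are the columns of $G$, with the entries $x,u,v$ hidden. Their anchor entries make any completions linearly independent. Hence the $r$-dimensional subspaces that fit them are exactly the spaces $\operatorname{span}(G)$, one for each real assignment of the unknowns.

Every later frame must agree with $Ga$ for some $a\in\mathbb R^r$. Showing the value $2a_j$ on $B_j$ *reveals* $a_j$, and hiding $B_j$ *hides* $a_j$. Below, coordinates that are not mentioned are revealed to be $0$, and free rows that are not mentioned are hidden. Zero rows are always shown.

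**Constants.** For an equation $x=0$ or $x=1$ of type $g$, reveal $a_g=1$ and show that constant on the row of $x$.

**Midpoints.** For $x_{-1}+x_1=2x_0$ of type $g$, use three frames, indexed by $j\in\{-1,0,1\}$. Frame $j$ reveals $a_g=1$ and hides $a_{g^+}$. It shows $-2j$ on the row of $x_j$ and $j$ on the link row. The first entry forces $a_{g^+}=x_j+2j$, and the second then says $u+v(x_j+2j)=j$. The three frames together are equivalent to
$$u=-vx_0,\qquad v(2+x_1-x_0)=1=v(2+x_0-x_{-1}).$$
These imply the midpoint equation. Conversely, if that equation holds with values in $[0,1]$, they have a unique solution $(u,v)$, and $|u|,|v|\le1$.

**Products.** Reveal $a_0=1$ and hide $a_1,\dots,a_k$. Show $0$ on the rows of $x_0,\dots,x_{k-1}$ and $-1$ on the rows of $W$. The zeros force $a_{g+1}=x_ga_g$ for $g<k$, so $a_k=x_0\cdots x_{k-1}$. The row of $w$ says $wa_k-a_0=-1$, that is, $x_0\cdots x_{k-1}w=0$.

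**Part 1.** Every fitting subspace gives a real solution of the system. A solution with values in $[0,1]$ gives exactly one fitting subspace. This proves identifiability. Each frame determines its own $a$, so the completion is unique too.

The free rows have entries in $[-1,1]$ and squared norm at most $2$. Therefore
$$4N\,I\preceq G'G\preceq5N\,I.\tag{1}$$
It follows that $\|P^{(i)}\|^2\le\|G^{(i)}\|^2/(4N)\le1/N\le\mu r/n$.

**Part 2.** Let $E$ be the set of rows of the $M$ variables, and put $\zeta=\mathbf 1_E/M+\mathbf 1_{B_0}/(2N)$. Then $\zeta'G=\chi e_k'$ and $\|\zeta\|^2\le5/(4M)$. If $\chi=0$, then $PP'\zeta=0$. If $\chi=1$, then (1) gives
$$\frac{\|PP'\zeta\|}{\|\zeta\|}\ge\frac{1}{\|Ge_k\|\,\|\zeta\|}\ge\frac25\sqrt{\frac MN}.$$
So comparing $\|\hat P\hat P'\zeta\|/\|\zeta\|$ with $\frac15\sqrt{M/N}$ reveals $\chi$. ∎

### 2) A system that finds a common element

Set
$$M=2\Big\lfloor\frac{\eta n}{56(k+1)\mu r}\Big\rfloor,\qquad q=\min\big(M,\lfloor(d/4)^{1/k}\rfloor\big),\qquad Z=[q]^k\times[M].$$
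The assumption on $n$ gives $M\ge\bar n$ and $M/N\ge\eta/(30(k+1))$. Hence $\epsilon_0<\frac15\sqrt{M/N}$.

Let $M_g=q$ for $g<k$, and let $M_k=M$. For each type $g$, introduce variables $x_{g,i}$ and partial sums $z_{g,i}$, with the equations
$$z_{g,0}=0,\qquad z_{g,i-1}+x_{g,i}=z_{g,i}\quad(i\in[M_g]),\qquad z_{g,M_g}=1.$$
Add $M$ *output variables* of type $k$, each set equal to $z_{k,M/2}+z_{k,0}$. The size satisfies
$$\sigma\le(k+1)(3M+3)+2M\le7(k+1)M\le\frac{\eta n}{4\mu r}.$$

A set $A\subseteq Z$ is encoded by the equations $x_{0,i_0}\cdots x_{k,i_k}=0$ for all $(i_0,\dots,i_k)\notin A$. This takes $q^k$ product constraints, one for each choice of $(i_0,\dots,i_{k-1})$.

Given $A_1,A_2\subseteq Z$, form a stream from the common frames, then the frames for $A_1$, then those for $A_2$. Its length is at most $r+7\sigma+2q^k\le n/2+d/2\le d$. Pad it with zero frames.

In any solution, each vector $(x_{g,i})_i$ sums to $1$ and so has nonempty support. The Cartesian product of these $k+1$ supports lies in $A_1\cap A_2$. Suppose that $A_1\cap A_2$ is a single point $\mathbf i=(i_0,\dots,i_k)$. Then the unique solution is $x_{g,i}=\mathbf 1\{i=i_g\}$, and all its values are $0$ or $1$. The output variables equal $\chi(\mathbf i):=\mathbf 1\{i_k\le M/2\}$. By Lemma A.1, the stream lies in $\mathcal C(n,d,r,\mu,\tau)$, and the algorithm's estimate reveals $\chi(\mathbf i)$ with probability at least $0.9$.

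### 3) The communication argument

We use the unique disjointness bound [19]. Alice holds $X\subseteq[H]$, Bob holds $Y\subseteq[H]$, and $|X\cap Y|\le1$. Any public-coin protocol that decides whether $X\cap Y=\emptyset$ with error at most $1/3$ exchanges $\Omega(H)$ bits.

Take $H=|Z|-1$. Both players add a new element $*$ to their sets. They draw a public uniform bijection $\pi:[H]\cup\{*\}\to Z$, and set $A_1=\pi(X\cup\{*\})$ and $A_2=\pi(Y\cup\{*\})$. They run the algorithm on the stream above by passing its state back and forth, which costs at most $2ps$ bits. If the algorithm would exceed its memory or fail to return a basis matrix, they use a default output. Bob reads a bit $\hat\chi$ from the output and *accepts* if $\hat\chi=\chi(\pi(*))$.

If $X\cap Y=\emptyset$, he accepts with probability at least $0.9$.

Suppose instead that $X\cap Y=\{j\}$. Exchanging $\pi(j)$ and $\pi(*)$ changes neither the stream nor the law of $\pi$. Since $\chi$ equals $1$ on exactly half of $Z$,
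$$2\Pr(\text{accept})=\Pr\big(\hat\chi=\chi(\pi(*))\big)+\Pr\big(\hat\chi=\chi(\pi(j))\big)\le1+\Pr\big(\chi(\pi(*))=\chi(\pi(j))\big)\le\tfrac32.$$

A constant number of repetitions separates the acceptance probabilities $0.9$ and $0.75$. Thus $ps=\Omega(Mq^k)$. Finally, $M\ge\bar n$ and $q^k\ge\min(M^k,2^{-k}d/4)$. ∎

## Appendix B. Proof of Theorem 2.2 and Corollary 2.3

In the two lemmas, $k=\lfloor\tau\rfloor$.

**Lemma B.1.** With probability at least $1-\delta$, $\operatorname{span}(P)$ passes more than half of the tests, and every frame is light for more than half of the lists.

*Proof.* The true subspace always satisfies (T2). For (T1) we use the matrix Chernoff bound [20]. It says that if independent positive semidefinite $r\times r$ matrices have norm at most $\rho$ and their sum has mean $\lambda I$, then the sum is at least $(1-\gamma)\lambda I$, except with probability at most $re^{-\gamma^2\lambda/(2\rho)}$. Taking $\rho=\mu r/n$ and $\lambda=m/n$, with probability at least $0.9$,
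$$\sum_{i\in R_l}P^{(i)\prime}P^{(i)}\succeq(1-\gamma)\frac mn I.\tag{2}$$

Suppose that (2) holds but (T1) fails. Then some $(k+1)$-dimensional subspace of $\mathbb R^r$ is orthogonal to all but at most $h$ of the listed rows. Taking the trace of (2) over this subspace gives
$$(1-\gamma)(k+1)\frac mn\le h\,\frac{\mu r}{n}=(1+\gamma)\tau\,\frac mn.$$
This is impossible, because $(1+\gamma)\tau<(k+1+\tau)/2=(1-\gamma)(k+1)$.

The number of entries of $R_l$ in $T_t$ is binomial with mean at most $\tau m/(\mu r)$. By the scalar Chernoff bound, it exceeds $h$ with probability at most $e^{-\gamma^2\tau m/(3\mu r)}\le0.1$.

The lists are independent. By Hoeffding's inequality, each of the $d+1$ majority statements fails with probability at most $e^{-0.32\kappa}\le\delta/(2d)$. ∎

**Lemma B.2.** If $\operatorname{span}(Q)$ passes test $l$ and frame $t$ is light for $R_l$, then $\operatorname{span}(Q)$ fits frame $t$.

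*Proof.* By (T1), the rows of $Q$ in $R_l\cap\Omega_t$ have rank at least $r-k$. Hence there is $K\subseteq\Omega_t$, with $|K|\le k$, such that the rows in $S=(R_l\cap\Omega_t)\cup K$ span all rows in $\Omega_t$. The vector $(y_t)_S$ lies in the span of table $(l,S)$. So (T2) gives $a$ with $Q^Sa=(y_t)_S$.

Fix $i\in\Omega_t$. The same argument with $K\cup\{i\}$ gives $\tilde a$ such that $Q\tilde a$ agrees with $y_t$ on $S\cup\{i\}$. The rows in $S$ annihilate $a-\tilde a$, and therefore so does row $i$. Thus $Q^{(i)}a=(y_t)_i$. ∎

**Proof of Theorem 2.2, part 1.** Work on the event of Lemma B.1. Two majorities of $[\kappa]$ intersect. By Lemma B.2, any subspace that passes a majority of the tests fits every frame. By identifiability it is $\operatorname{span}(P)$, which does pass a majority.

For each $l$, the light frames give at most $(m+1)^h$ different sets $R_l\cap\Omega_t$. So there are at most $\kappa(m+1)^h(n+1)^{k+1}$ tables. Each holds at most $r$ vectors, of length at most $m+k+1$. Since $h=O_\tau(\log 2r)$, the memory bound follows.

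**Proof of part 2.** Store two collections.

- For each $S$ with $|S|\le r$, keep a maximal independent subset of $\{(y_t)_S:S\subseteq\Omega_t\}$.
- For $S\subseteq\Omega_t$ with $|S|=r+1$, expand $\det[\,Q^S,\ (y_t)_S\,]$ along its last column. This is a linear form in the $\binom nr$ maximal minors of $Q$, treated as formal variables. Keep $(S,(y_t)_S)$ if its form is independent of those already kept.

Both take $O_r(n^r)$ words. Suppose that $\operatorname{span}(Q)$ fits all stored fragments, as $\operatorname{span}(P)$ does. Then all the determinants vanish, including those not stored.

Fix $t$. Let $B$ index a maximal independent set of rows of $Q$ within $\Omega_t$, and solve $Q^Ba=(y_t)_B$. Take $i\in\Omega_t\setminus B$. If $|B|<r$, the first collection, applied to $B\cup\{i\}$, gives $Q^{(i)}a=(y_t)_i$ as in Lemma B.2. If $|B|=r$, the vanishing determinant gives the same equality. So $\operatorname{span}(Q)$ fits every frame, and it equals $\operatorname{span}(P)$. ∎

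**Proof of Corollary 2.3.** For the upper bound, take the best of the two parts of Theorem 2.2 and storing the stream. For $k\ge1$ the lower bound is Theorem 2.1.

For $k=0$, take a matrix $G$ with only anchor blocks and zero rows, and change the signs of rows in $B_0$. This gives $2^{\Omega(n)}$ incoherent subspaces at constant distance from each other. Present one of them by $r$ complete frames followed by zero frames. The state before the last frame must identify it with probability $0.9$, which takes $\Omega(n)$ bits. ∎

## Appendix C. Proof of Theorem 2.4

### 1) Polynomial time for $\tau<1$

Here $k=0$. Take $\delta=0.1$ and work on the event of Lemma B.1. Steps 1 and 2 take polynomial time. For step 3, we show that the answer is given by an isolated solution of a constant-degree system in $O(\log d)$ unknowns.

We use the following result [21, Chs. 12–13]. Let $F$ be an integer polynomial in $v$ variables, with degree at most $\Delta\ge2$ and coefficients of $\beta$ bits. In time $\beta^{O(1)}\Delta^{O(v)}$ one can compute real univariate representations of a finite set that meets every connected component of $\{F=0\}$. From such a representation, signs of constant-degree polynomials at the point, and numerical approximations of it, are computable in polynomial time.

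Let $R=\bigcup_lR_l$, so that $|R|=O(\log d)$. Try every majority $\mathcal G\subseteq[\kappa]$ and every $r$-element set $B^*\subseteq R$. There are $d^{O(1)}$ choices. The unknown is a matrix $X$ with $r$ columns and rows indexed by $R$, subject to $X^{B^*}=I$.

Consider all triples $(S,y,B)$ in which $y$ belongs to a table $(l,S)$ with $l\in\mathcal G$, and $B\subseteq S\cap R_l$ has $r$ elements. For $i\in[n]$, let $\Phi_i(X)$ be the matrix that has the column
$$\begin{pmatrix}\operatorname{adj}(X^B)\,y_B\\ \det(X^B)\,y_i\end{pmatrix}\in\mathbb R^{r+1}$$
for each such triple with $i\in S$. Call $X$ *valid* if it satisfies (T1) for all $l\in\mathcal G$ and extends to an $n\times r$ matrix $Q$ with
$$(Q^{(i)},\,-1)\,\Phi_i(X)=0\qquad\text{for all }i\in[n].\tag{3}$$

**A valid $X$ gives the answer.** Take $y$ in a table $(l,S)$ with $l\in\mathcal G$. It came from a light frame, so (T1) provides $B\subseteq S\cap R_l$ with $X^B$ invertible. By (3), $Q^S(X^B)^{-1}y_B=y$. Thus $Q$ passes all tests in $\mathcal G$, and $\operatorname{span}(Q)=\operatorname{span}(P)$. The normalization then forces $Q=P(P^{B^*})^{-1}$.

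**A valid $X$ exists.** Let $\mathcal G$ be the set of tests that $P$ passes, and choose $B^*$ with $P^{B^*}$ invertible. Put $Q_*=P(P^{B^*})^{-1}$ and $X_*=Q_*^R$. If $y=Q_*^Sa$, then $\operatorname{adj}(X_*^B)y_B=\det(X_*^B)\,a$. So (3) holds and $X_*$ is valid.

For $i\notin R$, the top $r$ rows of $\Phi_i(X_*)$ are independent. Otherwise we could change row $i$ of $Q_*$ while keeping (3), which contradicts the uniqueness just shown.

**It is isolated.** Impose on $X$ the equations $(X^{(i)},-1)\Phi_i(X)=0$ for $i\in R$. For $i\notin R$, require all minors of $\Phi_i(X)$ of order $r+1$ to vanish. There are polynomially many equations, each of degree at most $r(r+1)$. Let $F$ be the sum of their squares. Then $F(X_*)=0$.

Let $X$ be a zero of $F$ close enough to $X_*$. It satisfies (T1), which is an open condition. For $i\notin R$, the top $r$ rows of $\Phi_i(X)$ remain independent, so the last row is a linear combination of them. Hence $X$ is valid, and $X=X_*$.

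So $\{X_*\}$ is a connected component of $\{F=0\}$, and the cited algorithm lists it in polynomial time. We test each listed point for validity using the signs of constant-size minors. Cramer's rule then gives $Q_*$ to any precision. Its least singular value is at least $1$, because $Q_*^{B^*}=I$. An approximation of $Q_*$ to within $\epsilon/4$ in norm therefore gives the required accuracy.

### 2) Hardness for $\tau>1$

Use Lemma A.1 with $k=1$. Given a Boolean circuit of AND and NOT gates, start with variables fixed to $0$ and $1$ in each type. For each wire, introduce $x,\bar x$ of type $0$ and $w,\bar w$ of type $1$, with
$$x+\bar x=1,\qquad w+\bar w=1,\qquad xw=0,\qquad \bar x\bar w=0.$$
The solutions are exactly $x=\bar w\in\{0,1\}$ and $\bar x=w=1-x$.

A NOT gate is a linear equation. For an AND gate with input wires $1,2$ and output wire $3$, add a variable $z$ of type $0$, with
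$$x_3+z=x_1,\qquad x_3w_2=0,\qquad z\bar w_2=0.$$
These force $x_3=x_1x_2$ and determine $z$. Set the circuit's output to $1$. The real solutions now correspond one-to-one to the satisfying assignments, and all their values are $0$ or $1$.

Choose $n$ to be a large constant multiple of the circuit size, so that this system has size at most the number $M$ from Appendix A. Add $M$ copies of $\bar w$ for one input wire. The size is then at most $3M$, so Lemma A.1 applies.

If the circuit has exactly one satisfying assignment, an $\epsilon_0$-accurate estimate reveals the value of that input. Repeating for each input and taking majorities finds the assignment in randomized polynomial time, and it can then be checked. By the Valiant–Vazirani theorem [22], such an algorithm for uniquely satisfiable instances implies $\mathrm{NP}=\mathrm{RP}$. ∎

## Appendix D. Proof of Theorems 4.1 and 4.2

### 1) Theorem 4.1

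Take the stream of Appendix A with length $d_0=n+4M^k$, so that $q=M$. Put $\theta=b/6$.

Consider one of its frames, with underlying vector $Ga$. Split $a=(a_V,a_H)$ into its revealed and hidden coordinates. The construction gives $\|a\|^2\le\max(r,10)\le5r$. So we may define
$$\Gamma_V=(10rI-2a_Va_V')^{1/2},\qquad \Gamma_H=(10rI-2a_Ha_H')^{1/2}.$$

Replace the frame by $\lceil\theta^{-1}\log(100d_0)\rceil$ independent random frames $\ell=G\tilde a$, drawn as follows. The sign $\pm$ and the vector $\xi\in\{\pm1\}^r$ are uniform.

| Probability | $\tilde a$ | Missing set |
|---|---|---|
| $\theta$ | $\pm(a_V,a_H)$ | that of the original frame |
| $\theta$ | $\pm(a_V,-a_H)$ | the hidden anchor blocks and all free rows |
| $\theta$ | $(\Gamma_V\xi_V,\Gamma_H\xi_H)$ | the hidden anchor blocks and all free rows |
| $1-3\theta$ | $0$ | empty |

For every frame, $\tilde a$ is centered, has covariance $10r\theta I$, and satisfies $\|\tilde a\|^2\le10r^2$. Let $P$ consist of the left singular vectors of $G$. The coefficients $P'\ell$ then have a common diagonal covariance, with $\lambda^+=10r\theta\|G\|^2$. By (1), $f\le5/4$. Also,
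$$\|P'\ell\|^2\le10r^2\|G\|^2=(r/\theta)\lambda^+\le\mu\lambda^+.$$
This proves part 1.

With probability at least $0.99$, every original frame appears up to sign, and then the stream is identifiable. Let $d$ be the new length. The first three cases occur independently over time, with total probability $b/2$. So a given window contains more than $b\alpha$ of them with probability at most $e^{-b\alpha/6}\le n^{-r}$. This is at most $1/(100d)$ for large $n$, since $k\le r-1$. A union bound proves part 2.

The law of each observed random frame depends only on the observed part of the original frame. So Alice and Bob can generate these frames themselves, for any $A_1,A_2$, and reuse them in each pass. The law of the stream depends on $\pi$ only through $(A_1,A_2)$. The argument of Appendix A therefore applies unchanged and gives $ps=\Omega(M^{k+1})$. ∎

### 2) Theorem 4.2

Let the first two coordinates of $a_t$ be uniform on the circle of radius $\sqrt2$. Let the others be independent random signs. Then $\Lambda=I$ and $(a_t)_i^2\le2\le\mu$.

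**The subspaces.** Each of the last $r-2$ columns of $P$ is the normalized indicator of its own block of $\lceil n/(\mu r)\rceil$ rows. The first two columns are supported on a further set $Z$ of $3\nu$ rows, where $\nu=\lceil2n/(3\mu r)\rceil$. Only rows in $Z$ will be missing, and $3\nu\le\tau n/(\mu r)$ for large $n$.

Let $u_0,u_1,u_2$ be unit vectors in the plane at mutual angles of $120^\circ$. Each row of $Z$ gets a color $g\in\{0,1,2\}$, and its first two entries are $\sqrt{2/(3\nu)}\,u_g'$. If each color is used $\nu$ times, then $P$ is a $\mu$-incoherent basis matrix.

Put $M=\lfloor\nu/4\rfloor$. In the index problem, Alice holds $x\in\{0,1\}^{M\times M}$, and Bob holds $(i_*,j_*)$ and must find $\chi=x_{i_*j_*}$. Any one-way protocol with error at most $1/3$ sends $\Omega(M^2)$ bits [23].

Inside $Z$, fix distinct rows $\rho_i$, $\omega_{j,0}$, $\omega_{j,1}$ for $i,j\in[M]$, and two further disjoint sets $W_0,W_1$ of $M$ rows each. Color them as follows.

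- Each $\rho_i$ has color $0$, except that $\rho_{i_*}$ has color $2$.
- Each $\omega_{j,e}$ has color $1$, except that $\omega_{j_*,1-\chi}$ has color $2$.
- For $e\in\{0,1\}$, the rows of $W_e$ have the color of $\omega_{j_*,e}$.

The three colors have now been used $M-1$, $3M-1$ and $M+2$ times. Color the remaining rows in a fixed way that brings each count to $\nu$. Bob knows the two possible matrices, $P_0$ and $P_1$, one for each value of $\chi$.

**The missing sets.** For each $(i,j)$, Alice has a pattern that shows only the rows $\rho_i$ and $\omega_{j,x_{ij}}$ within $Z$. These two rows always have different colors. The uniform law on the circle is invariant under rotations and reflections, so the observed pair has the same law in every instance. Alice can therefore generate her frames without knowing Bob's input.

Let $W=W_0\cup W_1\cup\{\omega_{j_*,0},\omega_{j_*,1}\}$. Bob's first pattern shows $Z\setminus W$, where the coloring does not depend on $\chi$. His second shows $W$ and one row $\rho_i$ with $i\ne i_*$. On these rows, changing $\chi$ applies the reflection that fixes $u_0$ and exchanges $u_1$ with $u_2$. Bob can therefore generate his frames without knowing $\chi$.

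**Part 1.** Let $QQ'$, with $Q$ of size $n\times r$, match the jointly observed covariances. By Bob's first pattern we may assume that $Q=P$ outside $W$, after multiplying $Q$ by an orthogonal matrix. By his second, $Q^W=P^WO$ for an orthogonal $O$ that fixes $u_0$ and the last $r-2$ coordinate vectors. So $O$ is the identity or the reflection above. The reflection would give $\omega_{j_*,\chi}$ the same color as $\rho_{i_*}$, contradicting Alice's pattern $(i_*,j_*)$. Hence $QQ'=PP'$.

**Part 2.** Embed the vectors $u_g$ in the first two coordinates of $\mathbb R^r$. Then
$$P_0'P_1=I-\frac{2(M+1)}{3\nu}(u_1-u_2)(u_1-u_2)'.$$
For large $n$, its least singular value is $1-2(M+1)/\nu\in[0,1/2]$. Thus $\operatorname{dist}(P_0,P_1)\ge\sqrt3/2>0.8$.

Alice runs the algorithm on her frames and sends its state to Bob, who finishes the stream. An estimate of accuracy $0.4$ identifies $\chi$. The state must therefore have $\Omega(M^2)=\Omega(n^2)$ bits. ∎
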